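# A Short Proof that Hub Center Allocation is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hub center single allocation problem asks for an allocation of the nodes of a network to given hubs that minimizes the cost of the most expensive origin-destination path. Ernst, Hamacher, Jiang, Krishnamoorthy and Woeginger used two successive reductions to show that it is NP-hard, even to approximate within a factor below 4/3. We prove both statements by one short reduction from satisfiability, in which the radius of a hub acts as a truth value. The proof gives NP-hardness for every fixed discount factor $\alpha\in(0,1]$, and the factor 4/3 at $\alpha=1$. The same construction shows that the single and multiple allocation $p$-hub center problems are NP-hard. We also give a 4/3-approximation algorithm for the allocation problem with metric costs and round trips counted. In that model the bound at $\alpha=1$ is therefore best possible unless P = NP.

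**Keywords:** Hub center, single allocation, NP-hard, satisfiability, approximation.

## 1 Introduction

Airlines, postal services and communication networks route traffic through a small number of hubs instead of linking all pairs of nodes directly. When the worst delivery time matters more than the total cost, the design of such a network is a *hub center* problem. These problems go back to O'Kelly and Miller [11] and Campbell [4]; see [1] for a survey.

Kara and Tansel [9] proved that the single allocation $p$-hub center problem is NP-hard. Ernst et al. [7] extended this to multiple allocation. Their main complexity result is that single allocation stays hard *when the hubs are given*, and cannot be approximated within a factor below 4/3 unless P = NP [7, Proposition 4.3 and Corollary 4.1]. They first reduce 3-colouring to an independent transversal problem, and then reduce that problem to allocation.

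Campbell, Lowe and Zhang [3] give further complexity results and polynomial special cases. Jaehn and Jost [8] prove hardness of a related hub covering problem by a chain of reductions starting from $n$-queens completion. In the *client assignment problem*, hubs are not themselves origins or destinations. Zhang and Tang [12] proved that problem NP-complete, and Călinescu and Wang [2] showed that its approximation threshold is 3/2.

In this paper we use the model of [7]. The network is complete, with node set $\mathcal N$ and symmetric costs $c_{ij}\ge0$ that satisfy the triangle inequality. There is a rational discount factor $\alpha\in[0,1]$. Given a hub set $\mathcal H\subseteq\mathcal N$, a path from $i$ to $j$ through hubs $k$ and $m$ costs
$$c_{ik}+\alpha c_{km}+c_{mj}.$$
The *value* of a solution is its largest path cost over all $i,j\in\mathcal N$, including the round trips $i=j$. We consider three minimization problems.

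- In USApHCP we choose $p$ hubs and allocate each node to one of them.
- In UMApHCP we choose $p$ hubs, and each pair $(i,j)$ may use its own $k,m\in\mathcal H$.
- In HCSAP the set $\mathcal H$ is given, and we only allocate each node to one hub.

A prime, as in USApHCP′, denotes the variant in which round trips are ignored.

Our main contribution is a shorter proof of the hardness of HCSAP. It needs one construction instead of two, with no intermediate problem and no colouring gadget. The proof in [7] also uses two arguments to extract a solution from a cheap allocation: one on round trips and one on pairs of non-hub nodes. We replace both by a single inequality, which says that the radii of two complementary literals sum to at most 1. The only result we assume is that satisfiability is NP-complete [6].

Several ingredients are borrowed. The hub radius, the use of costs 1 and 2, the encoding of sets as non-hub nodes, and the duplication of nodes to avoid round trips all come from [7]. Our network is essentially their second construction, applied to clauses and literals. Treating complementary literals as the forbidden pairs is the idea of Karp's reduction from satisfiability to clique [10]. We have not seen the full texts of [2, 3, 12], and we claim no priority for the use of satisfiability as such.

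Section 2 expresses the objective in terms of radii. Section 3 contains the hardness proofs. The main one is that of Proposition 3.2, which does not depend on Section 3.1. Section 4 shows that the constant 4/3 cannot be raised, and Section 5 concludes.

## 2 The single allocation problem

An *allocation* is a map $a:\mathcal N\to\mathcal H$ with $a(k)=k$ for every hub $k$. Its value is
$$z(a)=\max_{i,j\in\mathcal N}\bigl(c_{ia(i)}+\alpha c_{a(i)a(j)}+c_{a(j)j}\bigr).$$
The *radius* of hub $k$ is $r_k=\max\{c_{ik}:a(i)=k\}$. Among the paths that use hubs $k$ and $m$, the most expensive joins a farthest node allocated to $k$ with a farthest node allocated to $m$. Hence
$$z(a)=\max_{k,m\in\mathcal H}\,(r_k+\alpha c_{km}+r_m).\tag{1}$$

## 3 Computational complexity

Let $F$ be a Boolean formula in conjunctive normal form with $n$ variables, and write $\bar k$ for the negation of a literal $k$. Deciding whether $F$ is satisfiable is NP-complete [6].

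**Definition 3.1** *The network $\mathcal G(F)$ has a node for each of the $2n$ literals and a node for each clause. We set $c_{ii}=0$. For $i\ne j$ we set $c_{ij}=1$ if*

- *$i$ and $j$ are literals of different variables, or*
- *one of them is a clause and the other is a literal of that clause,*

*and $c_{ij}=2$ otherwise.*

In particular $c_{k\bar k}=2$. The network can be built in polynomial time, and the triangle inequality holds because $2\le1+1$.

### 3.1 Complexity of the $p$-hub center problems

We first treat the problems in which the hubs must be chosen. The next statement contains Propositions 4.1 and 4.2 of [7], which concern $\alpha=0$. It adapts the standard reduction from satisfiability to dominating set.

**Proposition 3.1** *Fix $\alpha\in[0,1]$. For each of USApHCP, UMApHCP, USApHCP′ and UMApHCP′, it is NP-hard to distinguish optimal value at most $2+\alpha$ from optimal value at least $4$. This holds even if all costs between distinct nodes are 1 or 2.*

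**Proof.** We may assume $n\ge2$. Form $F^+$ from $F$ by appending the clause $x\vee\bar x$ for each variable $x$, and then listing every clause twice. Take the network $\mathcal G(F^+)$ and $p=n$.

If $F$ is satisfiable, let the hubs be the true literals of a satisfying assignment. Any two hubs are at cost 1 from each other. Each clause is at cost 1 from a true literal that it contains, and each false literal is at cost 1 from the true literal of another variable. This gives a single allocation of value at most $2+\alpha$, which is feasible for all four problems.

Conversely, suppose that one of the four problems has a solution of value less than 4, with hub set $\mathcal H$. For a clause $C$, let $S_C$ consist of the two copies of $C$ and the literals of $C$. Every node outside $S_C$ is at cost 2 from both copies. Since the path between the copies costs less than 4, the set $S_C$ contains a hub.

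The $n$ sets $S_C$ of the appended clauses are disjoint. Each therefore contains exactly one hub, and there are no other hubs. So $\mathcal H$ contains no pair of complementary literals and no copy of an original clause. It follows that every clause of $F$ has a literal in $\mathcal H$, and making the literals in $\mathcal H$ true satisfies $F$. ■

### 3.2 Complexity of the single allocation problem

We now fix the hubs and prove the main result.

**Proposition 3.2** *Fix $\alpha\in(0,1]$, and let the hubs of $\mathcal G(F)$ be the $2n$ literals. The optimal value of HCSAP is at most $2+\alpha$ if $F$ is satisfiable, and at least $2+2\alpha$ otherwise. Hence HCSAP is NP-hard, even if all costs between distinct nodes are 1 or 2.*

**Proof.** Given a satisfying assignment, allocate each clause to a true literal that it contains. True literals then have radius at most 1, and false literals have radius 0. So the term for $k,m$ in (1) is at most $1+2\alpha\le2+\alpha$ if $m=\bar k$, and at most $2+\alpha$ otherwise.

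Conversely, suppose that $z(a)<2+2\alpha$. By (1), $r_k+2\alpha+r_{\bar k}<2+2\alpha$ for every literal $k$. Radii are integers, so
$$r_k+r_{\bar k}\le1.\tag{2}$$
We can therefore make every literal of positive radius true. If a clause $C$ is allocated to $k$, then $1\le c_{Ck}\le r_k\le1$. Thus $k$ is a literal of $C$ and is true, and $F$ is satisfied. ■

**Corollary 3.1** *Fix $\alpha\in(0,1]$. Unless P = NP, no polynomial time algorithm for HCSAP has a worst case guarantee smaller than $(2+2\alpha)/(2+\alpha)$. For $\alpha=1$ this bound is $4/3$.*

**Proof.** On $\mathcal G(F)$, such an algorithm would return a value below $2+2\alpha$ exactly when $F$ is satisfiable. ■

Inequality (2) comes from a path between nodes allocated to different hubs, which is never a round trip. Both results therefore hold for HCSAP′ as well. The case $\alpha=0$ has to be excluded, since allocating each node to a nearest hub is then optimal.

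## 4 An approximation algorithm for HCSAP

The lower bound of 3/2 for client assignment [2] suggests asking whether Corollary 3.1 can be strengthened. At $\alpha=1$ it cannot, because in HCSAP every hub is also a destination. This section is not needed for the hardness proofs.

We guess the longest arc between a node and its hub in an optimal solution. We then build one allocation that is good if this arc is short, and another that is good if it is long. We recall this way of balancing two solutions from the 5/3-approximation of Chen et al. [5] for the undiscounted $p$-hub center problem. The closest result for given hubs is the 3/2-approximation in [2].

For a hub $k$, let $e_k=\max_{m\in\mathcal H}c_{km}$. In every allocation below, hubs are allocated to themselves.

**Heuristic 1**

**Step 1.** Consider each $\rho\in\{c_{ik}:i\in\mathcal N,\ k\in\mathcal H\}$ such that every non-hub node has a hub within cost $\rho$. Form the allocation that sends each non-hub node $i$ to a hub $k$ minimizing $c_{ik}+\alpha e_k$ subject to $c_{ik}\le\rho$.

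**Step 2.** For each hub $h$, form the allocation that sends each non-hub node $i$ to a hub $k$ minimizing $c_{ik}+\alpha c_{kh}$.

**Step 3.** Return the best allocation formed.

At most $(|\mathcal N|+1)|\mathcal H|$ allocations are formed, so the running time is polynomial.

**Proposition 4.1** *For every $\alpha\in[0,1]$, Heuristic 1 returns an allocation of value at most $\frac43z_{opt}$, where $z_{opt}$ is the optimal value of HCSAP with round trips counted.*

**Proof.** Let $b$ be an optimal allocation and let $u$ be a node maximizing $c_{ub(u)}$. Put $\rho=c_{ub(u)}$ and $h=b(u)$. For any node $i$, the choice of $\rho$ and the paths from $i$ to the hubs give
$$c_{ib(i)}\le\rho,\qquad c_{ib(i)}+\alpha e_{b(i)}\le z_{opt}.\tag{3}$$
The path from $i$ to $u$ gives
$$c_{ib(i)}+\alpha c_{b(i)h}\le z_{opt}-\rho.\tag{4}$$

By (3), Step 1 forms an allocation $a$ for this $\rho$. It also satisfies (3) in place of $b$: on hubs it agrees with $b$, and for a non-hub node $i$ the hub $b(i)$ was an available choice. Every path under $a$ therefore costs at most
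$$(c_{ia(i)}+\alpha e_{a(i)})+c_{a(j)j}\le z_{opt}+\rho.$$

For the same reason, the allocation $a'$ formed in Step 2 for this $h$ satisfies (4) in place of $b$. By the triangle inequality, every path under $a'$ costs at most
$$(c_{ia'(i)}+\alpha c_{a'(i)h})+(\alpha c_{ha'(j)}+c_{a'(j)j})\le2(z_{opt}-\rho).$$

The first bound is at most $\frac43z_{opt}$ when $\rho\le\frac13z_{opt}$, and the second is at most $\frac43z_{opt}$ otherwise. ■

## 5 Conclusions

We have derived the hardness results of Ernst et al. [7] directly from satisfiability, using one network construction. When the hubs are given, the argument reduces to reading the hub radii as truth values.

For $\alpha=1$, with round trips counted, Corollary 3.1 and Proposition 4.1 show that the best polynomial time guarantee for HCSAP is exactly 4/3 unless P = NP. For $0<\alpha<1$ they place it between $(2+2\alpha)/(2+\alpha)$ and $4/3$. We have not determined its value in that range.
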